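# Averaged iterates as approximate equilibria: tight lower bounds in monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract** The ergodic average of $T$ extragradient steps solves the Minty variational inequality of a monotone Lipschitz game up to an error $O(1/T)$. We determine how good an equilibrium it is. For a fixed number $N\ge2$ of players, Lipschitz modulus $L$, diameter $D$ and constant stepsize $\eta\le1/L$, the worst-case gain from a unilateral deviation is $(1+o(1))D^2\ln T/(4\eta T)$. For $\eta=1/L$, the worst-case Nikaido–Isoda gap has order $LD^2(N/T)\ln(1+\sqrt T/N)$, uniformly in $N\ge2$ and $T$. This becomes $LD^2/\sqrt T$ when $N\ge\sqrt T$. No other linear combination of the iterates improves these orders, even if it is chosen with full knowledge of the game.

**Keywords** Monotone games · Minty variational inequalities · Extragradient method · Averaging · Lower bounds

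**Mathematics Subject Classification** 90C33 · 91A10 · 65K15 · 90C60

## 1 Introduction

A standard way to solve a monotone Nash Equilibrium Problem (NEP) is to run a projection method on the associated Variational Inequality (VI) and average the iterates (see e.g. Bruck 1977; Nemirovski 2004). The resulting guarantee concerns the Minty Variational Inequality (MVI): for the extragradient method of Korpelevich (1976), the error after $T$ steps is $O(1/T)$. Players, however, care about what they can gain by deviating, and stopping rules usually test the Natural Map (NM).

Bigi et al. (2023) quantify the passage between these notions. Under Lipschitz and boundedness assumptions, they turn a Minty error $\varepsilon$ into VI and NM errors of order $\sqrt\varepsilon$, the latter for a Lipschitz modulus below one. They obtain a NEP error $2\varepsilon$ when each cost is quadratic in its player's own variables. Averaging is one of their motivations, but their sharpness examples use points chosen by hand. An average of iterates satisfies much more than an inexact Minty inequality, so one may hope to improve the conversions at the points where they are needed.

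Several facts support this hope. The average has Nash error $O(1/T)$ in two-player zero-sum games (Nemirovski 2004). Similar lossless conversions hold under additional concavity assumptions on the costs (Nemirovski et al. 2010) and in zero-sum polymatrix games (Cai et al. 2025). For affine operators even the VI error is $O(1/T)$. Moreover, the lower bounds we know of that apply to averages have order $1/T$ (Nemirovski 2004; Gu and Yang 2019; Ouyang and Xu 2021). The bounds of order $1/\sqrt T$ of Golowich et al. (2020a, b) concern last iterates of stationary methods. They use affine instances, on which averaging is faster.

We show that the hope fails in general monotone Lipschitz games with at least two players. In the worst case, the extragradient average incurs the full square-root loss for the VI and the NM, and a logarithmic loss for the NEP. For constant stepsizes we find the exact leading constants for the NEP and, when $L\ge1/2$, for the NM. We also find the order of the sum of the players' errors as a function of both $N$ and $T$.

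The lower bounds of these orders hold for every linear combination of the iterates. They also hold for the Popov and proximal point methods with stepsizes at most $1/L$. With $\sqrt T$ players, therefore, no averaging rule improves on the total error $O(1/\sqrt T)$ that the last extragradient iterate already achieves (Cai et al. 2022). To our knowledge, these lower bounds are new.

In Sect. 2 we give the upper bounds and the construction behind the examples. Sect. 3 treats the ergodic average, both in the worst case and in a fixed game. Sect. 4 treats arbitrary combinations of iterates and the dependence on the number of players.

## 2 The static case

Player $\nu=1,\dots,N$ chooses $x^\nu$ in a nonempty compact convex set $X_\nu\subseteq\mathbb R^{n_\nu}$ and has a continuously differentiable cost $\theta_\nu$ on $X=X_1\times\dots\times X_N$. Let $F=[\nabla_{x^\nu}\theta_\nu]_{\nu=1}^N$. We write $\mathcal G_N(L,D)$ for the class of games in which $X$ has diameter at most $D$ and $F$ is monotone and $L$-Lipschitz on $X$. Norms are Euclidean.

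The gain available to player $\nu$ at $x\in X$ is
$$r_\nu(x)\triangleq\theta_\nu(x)-\min_{y^\nu\in X_\nu}\theta_\nu(y^\nu,x^{-\nu}).$$
The smallest tolerances with which $x$ solves the four inexact problems of Bigi et al. (2023) are
$$e_{\rm MVI}(x)\triangleq\max_{y\in X}F(y)^\top(x-y),\qquad e_{\rm VI}(x)\triangleq\max_{y\in X}F(x)^\top(x-y),$$
$$e_{\rm NM}(x)\triangleq\|x-P_X(x-F(x))\|,\qquad e_{\rm NEP}(x)\triangleq\max_\nu r_\nu(x).$$
We also consider the Nikaido–Isoda gap $e_{\rm NI}\triangleq\sum_\nu r_\nu$. Monotonicity makes each $\theta_\nu$ convex in $x^\nu$, so $e_{\rm NEP}\le e_{\rm NI}\le e_{\rm VI}$.

The following elementary estimates are the benchmarks for our lower bounds. Item (i) is Proposition 3.2(i) of Bigi et al. (2023). Item (ii) is a variant of their Proposition 3.7, which has the constant $1/\sqrt{1-L}\ge2\sqrt L$ for $L<1$. The other two items come from integrating the Minty inequality along a deviation.

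**Proposition 2.1** ($\varepsilon$-MVI $\longrightarrow$ VI, NM, NEP, NI) *Consider a game in $\mathcal G_N(L,D)$ and a point with $e_{\rm MVI}(x)\le\varepsilon$, where $0<\varepsilon\le LD^2$. Then*

(i) $e_{\rm VI}(x)\le2D\sqrt{L\varepsilon}$;

(ii) $e_{\rm NM}(x)\le2\sqrt{L\varepsilon}$, *provided $L\ge1/2$;*

(iii) $e_{\rm NEP}(x)\le\frac\varepsilon2\left(3+\ln\frac{LD^2}{\varepsilon}\right)$;

(iv) $e_{\rm NI}(x)\le2N\varepsilon\ln\left(1+\frac{2D}{N}\sqrt{L/\varepsilon}\right)$.

*Proof* For $y\in X$, let $h(\sigma)=F(x+\sigma(y-x))^\top(x-y)$ on $[0,1]$. This function is nonincreasing and $L\|x-y\|^2$-Lipschitz, and $h(\sigma)\le\varepsilon/\sigma$. Put $\sigma_0=\sqrt{\varepsilon/(LD^2)}$.

(i) We have $h(0)\le\varepsilon/\sigma_0+LD^2\sigma_0=2D\sqrt{L\varepsilon}$.

(ii) For $y=P_X(x-F(x))$, the projection inequality gives $\|x-y\|^2\le h(0)$. Comparing with $\sigma=1/(2L)$ gives $h(0)\le2L\varepsilon+\|x-y\|^2/2$.

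(iii) Obtain $y$ from $x$ by letting player $\nu$ switch to a best response. Then
$$r_\nu(x)=\int_0^1h(\sigma)\,d\sigma\le\int_0^{\sigma_0}\Big(\frac{\varepsilon}{\sigma_0}+LD^2(\sigma_0-\sigma)\Big)d\sigma+\int_{\sigma_0}^1\frac\varepsilon\sigma\,d\sigma=\frac{3\varepsilon}2+\varepsilon\ln\frac1{\sigma_0}.$$

(iv) For the same $y$, put $a_\nu=h(0)\ge0$. From $h(\sigma)\le\min\{a_\nu,\varepsilon/\sigma\}\le2a_\nu\varepsilon/(\varepsilon+a_\nu\sigma)$ we get $r_\nu(x)\le2\varepsilon\ln(1+a_\nu/\varepsilon)$. Since $X$ is a product, $\sum_\nu a_\nu\le e_{\rm VI}(x)$. The claim follows from (i) and the concavity of the logarithm. □

Given $x_0\in X$ and stepsizes $0<\eta_k\le1/L$, the extragradient method and its ergodic average read
$$y_k=P_X(x_k-\eta_kF(x_k)),\qquad x_{k+1}=P_X(x_k-\eta_kF(y_k)),\qquad\bar x_T=\frac{\sum_{k<T}\eta_ky_k}{\sum_{k<T}\eta_k}.\tag{EG}$$
The iterates satisfy the classical inequality (see Nemirovski 2004)
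$$2\eta_kF(y_k)^\top(y_k-y)\le\|x_k-y\|^2-\|x_{k+1}-y\|^2\qquad\forall y\in X.\tag{1}$$
Let $\tau=L\sum_{k<T}\eta_k$. Summing (1) and using monotonicity gives $e_{\rm MVI}(\bar x_T)\le LD^2/(2\tau)$. For $\tau\ge1$, Proposition 2.1 then yields
$$\begin{aligned}e_{\rm VI}(\bar x_T)&\le LD^2\sqrt{2/\tau},&e_{\rm NM}(\bar x_T)&\le LD\sqrt{2/\tau}\quad(L\ge1/2),\\ e_{\rm NEP}(\bar x_T)&\le LD^2\,\frac{3+\ln(2\tau)}{4\tau},\quad&e_{\rm NI}(\bar x_T)&\le LD^2\,\frac N\tau\ln\Big(1+\frac{\sqrt{8\tau}}N\Big).\end{aligned}\tag{2}$$

**Remark 1** If $F$ is affine and monotone, then $x\mapsto F(x)^\top(x-y)$ is convex. Hence (1) and Jensen's inequality give $e_{\rm VI}(\bar x_T)\le LD^2/(2\tau)$. Examples attaining (2) must therefore be nonlinear.

Our examples start from a simple game and add profitable deviations only in a region that the iterates never visit. The difficulty is to preserve monotonicity. For $K>0$ and $b,s\ge0$, define
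$$g(b,s)\triangleq\max_{0\le q\le\sqrt K}(2bq-sq^2)=\begin{cases}2\sqrt K\,b-Ks&\text{if }\sqrt K s\le b,\\ b^2/s&\text{otherwise,}\end{cases}\qquad\Gamma(b,s)\triangleq\int_0^sg(b,\sigma)\,d\sigma.$$
Up to scaling, $g(\sqrt\varepsilon,\cdot)$ is the majorant integrated in the proof of Proposition 2.1(iii).

Consider a *base game* with $N\ge2$ players, strategy set $Z$, costs $f_\nu$ and an $M$-Lipschitz operator $G=[\nabla_{z^\nu}f_\nu]_\nu$. Some of its players may have no variables. Let $\beta:Z\to[0,\infty)$ depend only on $z^N$, be continuously differentiable where it is positive, and satisfy
$$(\beta(z)-\beta(z'))^2\le(G(z)-G(z'))^\top(z-z')\qquad\forall z,z'\in Z.\tag{3}$$
Fix $\ell>0$, and put $m=N-1$ and $\mathbf e=(1,\dots,1)/\sqrt m\in\mathbb R^m$. In the *extended game*, each player $\nu<N$ controls one more variable $t_\nu\in[0,\ell/\sqrt m]$, and the costs are
$$\theta_\nu(z,t)=f_\nu(z)-\Gamma(\beta(z),\mathbf e^\top t)\quad(\nu<N),\qquad\theta_N(z,t)=f_N(z).$$

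**Proposition 2.2** (base game $\longrightarrow$ extended game)

(i) *The extended game belongs to $\mathcal G_N\big((\sqrt M+\sqrt K)^2,\sqrt{(\operatorname{diam}Z)^2+\ell^2}\big)$.*

(ii) *If $\beta(z)=0$, then $F(z,t)=(G(z),0)$.*

(iii) *If $\beta(z)\ge b>0$, then at $x=(z,0)$, for all $\nu<N$,*
$$r_\nu(x)\ge b^2\ln\Big(1+\frac{\sqrt K\ell}{mb}\Big),\qquad e_{\rm VI}(x)\ge2\sqrt K\,b\ell,\qquad e_{\rm NM}(x)\ge\min\{2\sqrt K\,b,\ell\}.$$

*Proof* The derivatives $\partial_s\Gamma=g$ and $\partial_b\Gamma=\int_0^s2\min\{\sqrt K,b/\sigma\}\,d\sigma$ are continuous and vanish at $b=0$. By (3), $\beta$ is $\sqrt M$-Lipschitz. Hence the added term is continuously differentiable, with zero gradient where $\beta=0$. Since $\beta$ does not involve the variables of the players $\nu<N$,
$$F(z,t)=\big(G(z),\,-g(\beta(z),\mathbf e^\top t)\,\mathbf e\big).$$

(i) Let $s\ge s'$ and let $q$ attain the maximum defining $g(b,s)$. Then $g(b,s)-g(b',s')\le2q(b-b')-q^2(s-s')$, so
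$$(g(b,s)-g(b',s'))(s-s')\le2q(s-s')(b-b')-q^2(s-s')^2\le(b-b')^2.$$
By symmetry the resulting bound also holds for $s<s'$. Together with (3), it proves that $F$ is monotone.

The definition of $g$ as a maximum also gives $|g(b,s)-g(b',s')|\le2\sqrt K|b-b'|+K|s-s'|$. Thus $F$ has Lipschitz modulus at most $M+2\sqrt{KM}+K$. Finally, the box of the new variables has diameter $\ell$.

(ii) This holds because $g(0,s)=0$.

(iii) The function $g$ is nondecreasing in $b$. The choice $q=b/(\sigma+b/\sqrt K)$ gives $g(b,\sigma)\ge bq$, and therefore $\Gamma(b,s)\ge b^2\ln(1+\sqrt Ks/b)$. Player $\nu$ alone can raise $\mathbf e^\top t$ from $0$ to $\ell/m$, which proves the first bound. The other two follow from $g(b,0)=2\sqrt Kb$, by testing $y=(z,\ell\mathbf e)$ and by projecting the $t$-block, respectively. □

## 3 The ergodic case

In this section the stepsize in (EG) is a constant $\eta\in(0,1/L]$. Replacing the costs by $\alpha^2\theta_\nu(\cdot/\alpha)$ on $\alpha X$ preserves $L$. It multiplies the iterates and $e_{\rm NM}$ by $\alpha$, and the other errors by $\alpha^2$. We may therefore normalize $D$.

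The base games below are separable, so we first record how (EG) acts on one coordinate. Let $\phi$ be nondecreasing and $M$-Lipschitz on $[0,d]$, with $\phi(0)=0$ and $\eta M\le1/2$. For $y=x-\eta\phi(x)$ we have $x/2\le y\le x$ and $\phi(x)/2\le\phi(y)\le\phi(x)$. Hence the projections are inactive and
$$x_k/2\le y_k\le x_k,\qquad\eta\phi(x_k)/2\le x_k-x_{k+1}\le\eta\phi(x_k).\tag{4}$$
Since $x\mapsto x-\eta\phi(x)$ is nondecreasing, both sequences are nonincreasing. If $\eta\phi(x)=\delta(x-x_*)$ on $[x_*,x_k]$, then
$$y_k-x_*=(1-\delta)(x_k-x_*),\qquad x_{k+1}-x_*=(1-\delta+\delta^2)(x_k-x_*).\tag{5}$$

Let $W_{\rm NEP}(T)$ be the supremum of $e_{\rm NEP}(\bar x_T)$ over all games in $\mathcal G_N(L,D)$ and all starting points. Define $W_{\rm NM}(T)$ and $W_{\rm VI}(T)$ in the same way.

**Theorem 3.1** (ergodic average $\longrightarrow$ NEP, NM, VI) *Fix $N\ge2$, $L,D>0$ and $\eta\in(0,1/L]$. As $T\to\infty$,*

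(i) $W_{\rm NEP}(T)=(1+o(1))\dfrac{D^2\ln T}{4\eta T}$;

(ii) $W_{\rm NM}(T)=(1+o(1))\,D\sqrt{\dfrac{2L}{\eta T}}$, *provided $L\ge1/2$;*

(iii) $\big(\tfrac12-o(1)\big)D^2\sqrt{\dfrac{2L}{\eta T}}\le W_{\rm VI}(T)\le D^2\sqrt{\dfrac{2L}{\eta T}}$.

The first coordinate of the example is a truncated linear operator, like the one Gu and Yang (2019) use for the Minty error of the proximal point method. The second coordinate records elapsed time, which allows $\beta$ to distinguish the average from every iterate.

*Proof* The upper bounds follow from (2). For the lower bounds, let $D=1$ and fix $d,\kappa,\ell>0$ with $d^2+\kappa^2+\ell^2\le1$. Put
$$\Lambda=\eta T,\qquad a=\Lambda^{-3/4},\qquad w=\frac{d^2}{2a\Lambda},\qquad b_0^2=\frac{aw}{1+64w/\kappa^2}.$$
Then $w\to0$, $a/w\to0$, $a\Lambda\to\infty$ and $b_0^2=(1+o(1))\,d^2/(2\Lambda)$.

*The game.* In the base game only player $N$ has variables. They range over $Z=[0,d]\times[0,\kappa]$, and the cost is the separable function with gradient
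$$G(z)=\big(a\min\{z_1/w,1\},\ az_2/4\big).$$
For large $T$, its modulus $M=a/w$ satisfies $\eta M\le1/2$ and $M<L$.

Choose a continuously differentiable $\psi$ on $[0,\infty)$ with $0\le\psi'\le1$, equal to the identity on $[0,1-\kappa]$ and constant on $[1,\infty)$. Set
$$\beta(z)=b_0\big(\psi(z_1/w)-4z_2/\kappa\big)_+.$$
To check (3), let $A=|\min\{z_1/w,1\}-\min\{z_1'/w,1\}|$ and $B=|z_2-z_2'|$. By the Cauchy–Schwarz inequality,
$$(\beta(z)-\beta(z'))^2\le b_0^2\Big(A+\frac{4B}\kappa\Big)^2\le b_0^2\Big(\frac1{aw}+\frac{64}{a\kappa^2}\Big)\Big(awA^2+\frac{aB^2}4\Big)=awA^2+\frac{aB^2}4.$$
The last quantity is at most $(G(z)-G(z'))^\top(z-z')$, because $|z_1-z_1'|\ge wA$. With $K=(\sqrt L-\sqrt M)^2$, the extended game lies in $\mathcal G_N(L,1)$, and $K\to L$.

*The iterates.* Run (EG) on the base game from $(d,\kappa)$. We claim that
$$\min\{x_{k,1}/w,1\}\le2x_{k,2}/\kappa\qquad\forall k.\tag{6}$$
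Let $k_0$ be the first index with $x_{k,1}\le w$. By (4), every earlier step reduces the first coordinate by at least $\eta a/2$, so $k_0\le2/(\eta a)$. Every step reduces the second coordinate by at most $\eta a\kappa/4$. Thus $x_{k,2}\ge\kappa/2$ for $k\le k_0$, and (6) holds up to $k_0$.

From then on, (5) applies to the two coordinates with $\delta=\eta a/w$ and $\delta=\eta a/4$, respectively. Since $1-\delta+\delta^2$ decreases on $[0,1/2]$, the first coordinate contracts faster. This proves (6).

By (4) and (6), $\beta$ vanishes at every $x_k$ and $y_k$. By Proposition 2.2(ii), these points, completed with $t=0$, are the iterates in the extended game.

*The average.* We have $y_{k,1}\ge(d-(k+1)\eta a)_+$. Hence, for large $T$,
$$\bar x_{T,1}\ge\frac1\Lambda\int_\eta^{d/a}(d-a\sigma)\,d\sigma=\frac{(d-\eta a)^2}{2a\Lambda}=(1-o(1))\,w.$$
Summing $x_{k,2}-x_{k+1,2}=\eta ay_{k,2}/4$ gives $\bar x_{T,2}\le4\kappa/(a\Lambda)\to0$. So the value of $\beta$ at the average is at least $(1-\kappa-o(1))\,b_0$. Proposition 2.2(iii) now gives
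$$e_{\rm NEP}(\bar x_T)\ge\big((1-\kappa)^2-o(1)\big)\frac{d^2\ln T}{4\Lambda},$$
$$e_{\rm NM}(\bar x_T)\ge(1-\kappa-o(1))\,d\sqrt{2L/\Lambda},\qquad e_{\rm VI}(\bar x_T)\ge(1-\kappa-o(1))\,d\ell\sqrt{2L/\Lambda}.$$
For (i) and (ii), take $\kappa,\ell$ arbitrarily small and $d$ arbitrarily close to $1$. For (iii), take $\kappa$ arbitrarily small and $d=\ell$ arbitrarily close to $1/\sqrt2$. □

The game above depends on $T$. A fixed game does slightly better, but the improvement can be arbitrarily slow.

**Theorem 3.2** (fixed game) *Let $L,D>0$ and $\eta\in(0,1/L)$.*

(i) *For every game in $\mathcal G_N(L,D)$ and every starting point, $e_{\rm NEP}(\bar x_T)=o(\ln T/T)$, while $e_{\rm VI}(\bar x_T)$ and $e_{\rm NM}(\bar x_T)$ are $o(1/\sqrt T)$.*

(ii) *For every positive sequence $\alpha_T\to0$, there are a game in $\mathcal G_2(L,D)$ with three variables and a starting point such that, for infinitely many $T$,*
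$$e_{\rm NEP}(\bar x_T)\ge\alpha_T\frac{\ln T}T,\qquad\min\{e_{\rm VI}(\bar x_T),e_{\rm NM}(\bar x_T)\}\ge\frac{\alpha_T}{\sqrt T}.$$

*Proof* (i) For a solvable monotone $L$-Lipschitz VI and $\eta<1/L$, the sequence $x_k$ converges (Korpelevich 1976; Facchinei and Pang 2003, Chapter 12). By (1), the average of $y_J,\dots,y_{T-1}$ has Minty error at most $D\|x_J-x_T\|/(\eta(T-J))$. Given $\delta>0$, we can thus fix $J$ so that this error is at most $\delta/T$ for all large $T$.

This partial average is within $JD/T$ of $\bar x_T$. The three error measures are Lipschitz on $X$; for $e_{\rm NEP}$ this follows by writing cost differences as integrals of $F$. Apply Proposition 2.1 to the partial average, with modulus $\max\{L,1/2\}$, and let $\delta\to0$.

(ii) Let $D=\sqrt3$. We shall choose rapidly increasing integers $T_j$, $j\ge1$, such that $\alpha_{T_j}\le8^{-j}$ and the numbers $\mu_j=1/(\eta T_j)$ sum to at most $L/8$. In the base game, player 2 controls $z\in[0,1]^2$ and starts from $(1,1)$, with
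$$G(z)=(\phi(z_1),2\phi(z_2)),\qquad\phi(\xi)=\sum_{j\ge1}\mu_j(\xi-2^{-j})_+.$$
We take $M=K=L/4$ and $\ell=1$.

Consider the arc $C=\{(e^{-\sigma},e^{-2\sigma}):0\le\sigma\le1\}$ and its mean $p=(1-e^{-1},(1-e^{-2})/2)\approx(0.632,0.432)$. Since $p_2>p_1^2$, we can fix $\rho\in(0,0.1)$ with $\operatorname{dist}(p,C)>2\rho$. Let $R_j(z)=2^jz-(1,1)$. We claim that the $T_j$ can be chosen so that the base iterates satisfy, for every $j$:

- (a) $\|R_j(\bar x_{T_j})-p\|<\rho/2$;
- (b) $\|R_j(x_k)-p\|>\rho$ and $\|R_j(y_k)-p\|>\rho$ for all $k\le T_j$;
- (c) the first coordinate of $R_j(x_{T_j})$ is less than $1/2$.

Suppose that $T_1,\dots,T_{j-1}$ are fixed. Truncate $\phi$ after its $j$-th term and let $T_j\to\infty$. For $i\in\{1,2\}$, put $d_k=x_{k,i}-2^{1-j}$. If $j=1$, then $d_0=0$. If $j>1$, then, as long as $d_k>0$, (4) gives
$$\tfrac\eta2\big(\mu_{j-1}d_k+2^{-j}\mu_j\big)\le d_k-d_{k+1}\le d_k+2/T_j.$$
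The left inequality makes $d_k+2^{-j}\mu_j/\mu_{j-1}$ contract by the fixed factor $1-\eta\mu_{j-1}/2$. So $d_k$ becomes nonpositive after $O(\ln T_j)$ steps. By the right inequality, it is at least $-2/T_j$ at that moment.

Afterwards (5) applies with $x_*=2^{-j}$ and $\delta=i/T_j$. Apart from the first $O(\ln T_j)$ indices, both $R_j(x_k)$ and $R_j(y_k)$ therefore equal
$$(e^{-k/T_j},e^{-2k/T_j})+o(1),\qquad\text{uniformly in }k\le T_j.$$
At the exceptional indices these points are bounded. Their first coordinate is at least $1-o(1)$, because the sequences are nonincreasing. Thus (a)–(c) hold for the truncated function when $T_j$ is large.

These are finitely many strict inequalities on finitely many iterates, which depend continuously on $\phi$ in the uniform norm. They remain true for the full function if $\sum_{i>j}\mu_i$ is small enough. We ensure this through the later choices, and the claim follows by induction.

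Let $B_j$ be the closed disc with center $p_j=R_j^{-1}(p)$ and radius $\rho_j=2^{-j}\rho$. It lies in $(2^{-j},2^{1-j})^2$, so the discs are disjoint. By (b), (c) and the monotonicity of the coordinates, no iterate ever belongs to any $B_j$. Define
$$\beta(z)=\sqrt{\mu_j}\;\frac{\rho_j^2-\|z-p_j\|^2}{2\rho_j}\quad\text{on }B_j,\qquad\beta(z)=0\quad\text{outside the discs}.$$
This function is Lipschitz. Inside $B_j$ we have $\|\nabla\beta\|^2\le\mu_j$ and $\nabla G\succeq\mu_jI$. Hence, along a segment $z_\sigma=z'+\sigma(z-z')$,
$$\Big(\frac d{d\sigma}\beta(z_\sigma)\Big)^2\le\frac d{d\sigma}G(z_\sigma)^\top(z-z')\qquad\text{for almost every }\sigma\in[0,1].$$
Indeed, where $\beta=0$ the left side vanishes whenever it exists, and the right side is nonnegative. Integration and the Cauchy–Schwarz inequality give (3).

The extended game thus lies in $\mathcal G_2(L,\sqrt3)$ and has the same iterates, with $t=0$. By (a), the value of $\beta$ at $\bar x_{T_j}$ is at least $\frac38\rho\,2^{-j}/\sqrt{\eta T_j}$. By Proposition 2.2(iii), there is $c_0>0$ such that, for all large $j$,
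$$e_{\rm NEP}(\bar x_{T_j})\ge c_04^{-j}\frac{\ln T_j}{T_j},\qquad\min\{e_{\rm VI}(\bar x_{T_j}),e_{\rm NM}(\bar x_{T_j})\}\ge\frac{c_02^{-j}}{\sqrt{T_j}}.$$
Rescaling $D$ changes only $c_0$, and $\alpha_{T_j}\le8^{-j}$ completes the proof. □

In particular, there is a single two-player monotone Lipschitz game in which the Nash error of the ergodic average is not $O(1/T)$.

## 4 The case of arbitrary combinations

One could try to avoid these losses by discarding early iterates, optimizing the weights or extrapolating. We now give one game that defeats all such rules. It does so for the whole scheme
$$y_k=P_X(x_k-\gamma_kF(\tilde x_k)),\qquad x_{k+1}=P_X(x_k-\eta_kF(y_k)),\qquad k=0,\dots,T-1,\tag{7}$$
where $0\le\gamma_k\le1/L$, $\eta_k\ge0$ and $\tilde x_k\in\{x_0,\dots,x_k,y_0,\dots,y_k\}$.

With $\gamma_k=\eta_k$, the choices $\tilde x_k=x_k$, $y_{k-1}$ and $y_k$ give, respectively, (EG), the method of Popov (1980) and the proximal point method. With $\gamma_k=0$ we get the basic projection method. When $\tilde x_k=y_k$, the point $y_k$ is uniquely defined, since it solves a strongly monotone VI. We call $L\sum_{k<T}\eta_k$ the *length* of the run. All choices may depend on the game.

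**Theorem 4.1** (any combination $\longrightarrow$ VI, NM, NEP, NI) *Let $N\ge2$, $L,D>0$, $\tau\ge1$ and $c=1/40000$. There are a game in $\mathcal G_N(L,D)$ with $N+3$ variables and a starting point with the following property. Take any run of (7) of length at most $\tau$. Let $\bar x$ be the projection onto $X$ of any linear combination of its iterates and of the values of $F$ at them. Then*
$$e_{\rm VI}(\bar x)\ge\frac{cLD^2}{\sqrt\tau},\qquad e_{\rm NM}(\bar x)\ge\frac{cLD}{L+\sqrt\tau},$$
$$Ne_{\rm NEP}(\bar x)\ge e_{\rm NI}(\bar x)\ge cLD^2\,\frac N\tau\ln\Big(1+\frac{\sqrt\tau}N\Big).$$

By (2) and the trivial bound $e_{\rm NM}\le D$, the ergodic average of an extragradient run of length $\tau$ attains all these orders. This holds uniformly in $N$ for the VI, for the Nikaido–Isoda gap and, when $L\ge1/2$, for the NM. It holds for each fixed $N$ for the NEP.

The base game is a slow rotation, as in the last-iterate bound of Golowich et al. (2020a), with a little damping added. Combinations far from its center are poor for the same reason as the last iterate. Proposition 2.2 makes those near the center poor as well.

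*Proof* First let $L=1$ and $D=3$, and put $\omega=1/(6\sqrt\tau)$.

*The game.* Players $1$ and $N$ choose $u$ and $v$, respectively, in the unit disc of $\mathbb R^2$, with costs
$$f_1=\tfrac{\omega^2}2\|u\|^2+\omega u^\top v,\qquad f_N=\tfrac{\omega^2}2\|v\|^2-\omega u^\top v.$$
The other players have no variables and zero cost in the base game. The operator $G(u,v)=(\omega^2u+\omega v,\ \omega^2v-\omega u)$ is strongly monotone with modulus $\omega^2$. Its Lipschitz modulus is $\sqrt{\omega^2+\omega^4}\le1/4$. The function
$$\beta(u,v)=\omega\big(\tfrac14-\|v\|^2\big)_+$$
is $\omega$-Lipschitz, so (3) holds. With $K=1/4$ and $\ell=1$, the extended game lies in $\mathcal G_N(1,3)$.

*The iterates.* Identify $\mathbb R^2$ with $\mathbb C$ and consider the plane
$$S=\{(u,v,t)=(\mathrm i\zeta,\zeta,0):\zeta\in\mathbb C\}.$$
We identify each of its points with $\zeta$. The projection $P_X$ maps $S$ into itself and acts there as the projection $P$ onto the unit disc. On the ring $1/2\le|\zeta|\le1$ we have $\beta=0$, and $F$ acts as multiplication by $\lambda=\omega^2-\mathrm i\omega$. Note that $|\lambda|^2\le2\omega^2\le1/16$.

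Start from $\zeta=1$. We show by induction that all iterates lie in the ring and that
$$|x_k|\ge1-3\omega^2\sum_{j<k}\eta_j\ge\frac{11}{12}.$$
Assume this for all points generated up to $x_k$.

If $\tilde x_k$ is one of those points, then $y_k=P(x_k-\gamma_k\lambda\tilde x_k)$. So $|y_k-x_k|\le|\lambda|$, and $y_k$ is in the ring. If the step is implicit, the contraction $\zeta\mapsto P(x_k-\gamma_k\lambda\zeta)$ has a fixed point in the disc. That point is within $|\lambda|$ of $x_k$, hence in the ring, and by uniqueness it is $y_k$. In both cases,
$$x_{k+1}=P\big((1-\eta_k\lambda)x_k+\eta_k\lambda(x_k-y_k)\big).$$
Since $|1-\eta_k\lambda|\ge1-\eta_k\omega^2$ and $|P(\zeta)|=\min\{1,|\zeta|\}$, we obtain
$$|x_{k+1}|\ge|x_k|-\eta_k(\omega^2+|\lambda|^2)\ge|x_k|-3\eta_k\omega^2.$$
This completes the induction. The iterates and their operator values all lie in $S$, so $\bar x\in S\cap X$.

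*The errors.* Write $\bar x=(\mathrm i\zeta,\zeta,0)$ with $|\zeta|\le1$. If $|\zeta|\ge1/4$, player 1 gains $\omega|\zeta|^2$ by replacing $\mathrm i\zeta$ with $-\zeta$. Thus
$$e_{\rm VI}(\bar x)\ge e_{\rm NI}(\bar x)\ge\frac1{96\sqrt\tau}\ge\frac1{96}\,\frac N\tau\ln\Big(1+\frac{\sqrt\tau}N\Big).$$
If $|\zeta|\le1/4$, then $\beta\ge3\omega/16=1/(32\sqrt\tau)$. Proposition 2.2(iii) gives $e_{\rm VI}(\bar x)\ge1/(32\sqrt\tau)$ and
$$e_{\rm NI}(\bar x)\ge\frac{N-1}{1024\,\tau}\ln\Big(1+\frac{16\sqrt\tau}{N-1}\Big)\ge\frac1{2048}\,\frac N\tau\ln\Big(1+\frac{\sqrt\tau}N\Big).$$

For general $L$ and $D$, use the costs $(LD^2/9)\,\theta_\nu(3x/D)$ on $(D/3)X$. Runs correspond to runs of the same length, and both errors are multiplied by $LD^2/9$. This proves the bounds on $e_{\rm VI}$ and $e_{\rm NI}$.

Finally, $\|F\|\le3\omega$ on $X$ before scaling, so $\|F\|\le LD/\sqrt\tau$ afterwards. Proposition 3.1(i) of Bigi et al. (2023) states that $e_{\rm VI}\le(D+\max_X\|F\|)\,e_{\rm NM}$. This gives the bound on $e_{\rm NM}$. □

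When each cost is quadratic in its player's own variables, Proposition 3.6 of Bigi et al. (2023) gives $e_{\rm NEP}\le2e_{\rm MVI}$. In that class the logarithm disappears, and
$$e_{\rm NI}(\bar x_T)\le LD^2\min\{N/\tau,\sqrt{2/\tau}\}.$$
The square root and the dependence on $N$ remain, already for costs of degree three. By Remark 1, this is the lowest possible degree.

**Proposition 4.2** (any combination $\overset{\text{quad}}{\longrightarrow}$ VI, NI) *Let $N,L,D,\tau,c$ be as in Theorem 4.1. There is a game in $\mathcal G_N(L,D)$ whose costs are polynomials of degree at most three, quadratic in the players' own variables, with the following property. For a suitable starting point, any run of (7) of length at most $\tau$, and the projection $\bar x$ onto $X$ of any linear combination of its iterates,*
$$e_{\rm VI}(\bar x)\ge\frac{cLD^2}{\sqrt\tau},\qquad e_{\rm NI}(\bar x)\ge cLD^2\min\Big\{\frac N\tau,\frac1{\sqrt\tau}\Big\}.$$

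*Proof* In the normalized game of Theorem 4.1, replace the term $-\Gamma$ by
$$s^2/8-\tilde\beta(v)\,s,\qquad\text{where }s=\mathbf e^\top t,\quad\tilde\beta(v)=\tfrac\omega2\big(\tfrac14-\|v\|^2\big).$$
The $t$-block of $F$ becomes $(s/4-\tilde\beta(v))\mathbf e$, and $\tilde\beta$ is $\omega$-Lipschitz on the disc. Writing $\Delta$ for differences between two points,
$$\Delta F^\top\Delta x\ge(\Delta\tilde\beta)^2-\Delta\tilde\beta\,\Delta s+(\Delta s)^2/4\ge0.$$
The Lipschitz modulus of $F$ is at most $1/4+\omega+1/4\le1$.

On the ring the $t$-block of $F$ is nonnegative, so the projections keep $t=0$. The iterates are therefore unchanged, and $\bar x\in S\cap X$. The case $|\zeta|\ge1/4$ is the same as before.

If $|\zeta|\le1/4$, then $\tilde\beta\ge b\triangleq1/(64\sqrt\tau)$, and testing $t=\mathbf e$ gives $e_{\rm VI}(\bar x)\ge b$. Each player $\nu<N$ can move $s$ to $\min\{4b,1/m\}$ and gain at least $bs-s^2/8\ge bs/2$. Hence
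$$e_{\rm NI}(\bar x)\ge\min\{2mb^2,b/2\}\ge\frac1{4096}\min\Big\{\frac N\tau,\frac1{\sqrt\tau}\Big\}.$$
Scaling as before completes the proof. □

Table 1 collects the results. Each $\Theta$ entry is attained by the ergodic average and cannot be improved by another linear combination of the iterates.

**Table 1** Worst-case errors after $T$ extragradient steps in monotone games ($L=D=\eta=1$, $N\ge2$)

| Costs | $e_{\rm NEP}$ (fixed $N$) | $e_{\rm NI}$ | $e_{\rm VI}$ |
|---|---|---|---|
| Degree at most two | $O(1/T)$ | $O(1/T)$ | $O(1/T)$ |
| Quadratic in own variables | $\Theta(1/T)$ | $\Theta(\min\{N/T,1/\sqrt T\})$ | $\Theta(1/\sqrt T)$ |
| General | $\Theta(\ln T/T)$ | $\Theta\big(\frac NT\ln(1+\frac{\sqrt T}N)\big)$ | $\Theta(1/\sqrt T)$ |

**Remark 2** Theorem 4.1 concerns the scheme (7), not all first-order methods. The anchored method of Cai and Zheng (2023) achieves $e_{\rm NI}\le e_{\rm VI}\le55D^2/(\eta T)$ for $\eta\le1/(\sqrt6L)$ and $T\ge2$. Our bounds thus separate anchoring from every averaging of (EG). In the worst case, the Nikaido–Isoda gaps differ by a factor of order at least $\ln T$ with two players, and at least $\sqrt T$ with $\sqrt T$ players.

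## 5 Conclusions

In monotone Lipschitz games, the losses in passing from a Minty solution to a VI solution, a small natural map or an equilibrium are incurred by the averages that projection methods compute. The square-root estimates of Bigi et al. (2023) cannot be improved in order at those points. Their linear estimate for player-quadratic games extends to general costs only with a logarithmic factor. For the constant-step extragradient average, we found the leading constant of that factor.

Two constants in Theorem 3.1 remain undetermined: the one for the VI, which is known within a factor of two, and the one for the NM when $L<1/2$. It would also be useful to know what happens for non-Euclidean prox-mappings and for games with shared constraints.
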